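\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{comment}{Comment}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Identifiable two-component skew normal mixtures\\ can require exponentially large samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound the worst-case sample size for estimating the mixing proportion of a two-component skew normal mixture with one known component. Locations are bounded and covariances are well conditioned throughout. For the canonical fundamental skew normal (CFUSN) family in large dimension $K$, we construct mixtures that satisfy the identifiability condition of \citet{jain} with margin $K^{-4}$, have component means at least $K^{-2}$ apart, and require $(cK)^K$ observations to tell a proportion of $0.1$ from one of $0.9$. For every $\kappa<1/3$, at fixed accuracy and a sufficiently small fixed margin, the worst-case sample size lies between $\exp(K^\kappa)$ and $\exp(O(K^4\log^3K))$. For the multivariate skew normal (MSN) family, $O(K^2\log K)$ observations suffice at fixed margin and accuracy.
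\end{abstract}

\section{Introduction}

This paper asks how large a sample is needed to recover the weight of a known component in a mixture of two skew normal distributions. That weight is the null proportion in multiple testing and the class prior in learning from positive and unlabeled data. \citet{jain} showed that it is identifiable in three families: the univariate family SN \citep{az85}, the multivariate family MSN \citep{az96}, and the CFUSN family \citep{ag}. Their conditions concern the covariance $\Gamma$ of the Gaussian part of a component. For SN and MSN, it is enough that $\Gamma$ differ from its value $\Gamma_1$ in the known component. For CFUSN they also exclude certain positive semidefinite rank-one values of $\Gamma_1-\Gamma$. The three results look alike, and one might hope to strengthen all of them to polynomial bounds on the sample size.

The Gaussian case supports this hope. Mixtures of two separated Gaussians can be learned from polynomially many observations \citep{kmv,hp}. Rates with one known component were obtained by \citet{gadat} and \citet{do}. By the latter work, about $\eps^{-8}$ observations determine the weight, in any fixed dimension, when the Gaussian means are $\eps$ apart. Exponential lower bounds are known for Gaussian mixtures with many components \citep{mv}, and for recovering the mixing matrix in independent component analysis with many Poisson sources \citep{abgrv}.

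For skew normal mixtures, \citet{hn} analyzed the singularities that slow down univariate estimation. \citet{gr} and \citet{om} studied identifiability in univariate semiparametric models with a normal null. We know of no earlier bound on the sample size for the mixing proportion in the CFUSN family.

Our main contribution is Theorem~\ref{thm:example}. It constructs two CFUSN mixtures with the same known component and any two prescribed weights that are exponentially close in the dimension. They satisfy the condition of \citet{jain} with a margin, and polynomially many labeled observations would distinguish their unknown components from the known one. Theorem~\ref{thm:lower} states the resulting worst-case bounds. Theorem~\ref{thm:normal} shows that, for small enough accuracy, the exponent of $1/\eps$ grows with the dimension even when the known component is standard normal. Theorem~\ref{thm:upper} is an upper bound. Together they show that, for bounded and well-conditioned components and a small fixed margin, the sample size in dimension $K$ is $\exp(K^{\Theta(1)})$ for CFUSN and polynomial for MSN. Section~\ref{sec:general} gives the general tools, Section~\ref{sec:sn} the theorems, and Section~\ref{sec:aux} the supporting lemmas.

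\section{Problem Statement}

Let $f_1$ be a known density on $\R^K$ and $\cP_0$ a family of densities. We observe an i.i.d.\ sample from
\[
f(\alpha,f_0)=\alpha f_1+(1-\alpha)f_0,\qquad \alpha\in(0,1),\quad f_0\in\cP_0 .
\]
Let $n(f_1,\cP_0,\delta)$ be the least sample size for which some estimator satisfies $|\hat\alpha-\alpha|\le\delta$ with probability at least $2/3$, for every such $\alpha$ and $f_0$. The estimator may depend on $f_1$ and $\cP_0$. We bound this quantity when the components are skew normal.

The letters $c$ and $C$ denote positive constants that may change from line to line. They are absolute unless a dependence is stated. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $Z,Z_0,Z_1,\dots$ are independent standard normal variables.

\section{Lower bounds for mixtures with a known component}\label{sec:general}

For $0<\beta<\alpha<1$, put $p=(1-\alpha)/(1-\beta)$. Then
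\begin{equation}\label{eq:three}
f(\alpha,f_0)-f(\beta,g_0)=(1-\beta)\{(1-p)f_1+pf_0-g_0\}.
\end{equation}
\citet[Lemma 2]{jain} use this algebra to show that identifiability fails exactly when a member of $\cP_0$ is itself one of the mixtures. We will look for a member that has many moments in common with a mixture. Two standard lemmas turn such an example into a lower bound.

\begin{lemma}\label{lem:twopoint}
If $f_0,g_0\in\cP_0$ and $\alpha-\beta>2\delta$, then
\[
n(f_1,\cP_0,\delta)\ge \frac{2}{9\,\chi^2(f(\alpha,f_0),f(\beta,g_0))}.
\]
\end{lemma}
\begin{proof}
A successful estimator gives a test with both error probabilities at most $1/3$. The two laws of the sample are then at total variation distance at least $1/3$. By Pinsker's inequality, the square of that distance is at most $n\chi^2/2$.
\end{proof}

The next argument is taken from \citet{wy}; see also \citet{hp}.

\begin{lemma}\label{lem:moments}
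Let $W$ and $\tilde W$ be independent of $Z$ and have the same first $r\ge1$ moments. Suppose that $\E|W|^j$ and $\E|\tilde W|^j$ are at most $(\sigma\sqrt j)^j$ for all $j\ge1$, where $\sigma\le c$. Then the $\chi^2$ divergence between the laws of $Z+W$ and $Z+\tilde W$ is at most $(C\sigma)^{2r+2}$.
\end{lemma}
\begin{proof}
Subtract the common mean, which at most doubles $\sigma$. With $\phi$ the standard normal density and $\mathrm{He}_j$ the Hermite polynomials, the density of $Z+W$ is
\[
\phi(x)\,\E e^{xW-W^2/2}=\phi(x)\sum_{j\ge0}\E W^j\,\mathrm{He}_j(x)/j!.
\]
By Jensen's inequality both densities are at least $c\phi$. Orthogonality therefore bounds the divergence by
$C\sum_{j>r}(\E W^j-\E\tilde W^j)^2/j!\le C\sum_{j>r}(4e\sigma^2)^j$.
\end{proof}

\section{Two-component skew normal mixtures}\label{sec:sn}

\textbf{Skew normal families.} Consider the law of
\[
X=\mu+\Lambda(|Z_1|,\dots,|Z_q|)'+G,
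\]
where $\Lambda$ is a $K\times q$ skewness matrix and $G\sim N_K(0,\Gamma)$ is independent of the $Z_k$. The CFUSN family of \citet{jain} is the case $q=K$. The MSN family is the case $q=1$, and SN is the case $K=q=1$. When $K=1$ we call the entries $\Delta_1,\dots,\Delta_q$ of $\Lambda$ the \emph{skewness list}.

Put $b=\sqrt{2/\pi}$ and
\[
h(t)=\E e^{\ii t|Z|}=e^{-t^2/2}\Big(1+\ii b\int_0^te^{u^2/2}\,du\Big),
\qquad
\log h(-\ii z)=\sum_{j\ge1}\ell_jz^j .
\]
Here $\ell_1=b$ and $2\ell_2=1-b^2>1/3$. Write $S_j(x)=\sum_kx_k^j$ for the power sums of a list $x$. A univariate law has characteristic function and cumulant generating function
\begin{equation}\label{eq:cf}
e^{\ii\mu t-\Gamma t^2/2}\prod_{k=1}^qh(\Delta_kt)
\qquad\text{and}\qquad
\mu z+\tfrac12\Gamma z^2+\sum_{j\ge1}\ell_jS_j(\Delta)z^j .
\end{equation}

\noindent\textbf{Separation.} Let $\cC_{K,q}$ be the class of these laws with
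\[
\|\mu\|\le1,\qquad I\preceq\Gamma,\qquad \Gamma+\Lambda\Lambda'\preceq2I .
\]
For $f_1\in\cC_{K,q}$, define
\[
\cP_0(f_1;\gamma,\eps)=\{f_0\in\cC_{K,q}:\ \|\Gamma_0-\Gamma_1\|\ge\gamma,\ \ \|\E_{f_0}X-\E_{f_1}X\|\ge\eps\}.
\]
We call $\gamma$ the \emph{margin}. The worst-case sample size is
\[
n_{K,q}(\gamma,\eps,\delta)=\sup_{f_1\in\cC_{K,q}}n\big(f_1,\cP_0(f_1;\gamma,\eps),\delta\big).
\]
All our lower bounds use only components with $\Gamma_0\succeq\Gamma_1$. For these, $\Gamma_1-\Gamma_0$ is at distance at least $\gamma$ from every positive semidefinite matrix, and hence from every value excluded in Theorem 3 of \citet{jain}.

\subsection{Lower bounds}

The idea is to let $f_0$ be nearly a shift of $f_1$. Mixing them changes the cumulants slightly, and by \eqref{eq:cf} we can imitate that change by moving a well-spread skewness list. This requires division by the numbers $\ell_j$, which oscillate and for which we have no geometric lower bound. We therefore adjust $f_0$ so that no change is needed at the orders where $\ell_j$ is too small.

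\begin{theorem}\label{thm:example}
Fix $0<\beta<\alpha<1$ and an integer $m\ge2$, and put $\nu=(m-1)/(m+1)$. There are $c,C>0$, depending only on $\alpha,\beta,m$, with the following property. Let $K\ge1$, $r\ge2$, $N\ge0$ and $q\ge r+mN$ be integers, and let $\eps>0$ satisfy
\[
\sigma^2:=(r^3+N^\nu)\eps^2\le c .
\]
Then there are $f_1\in\cC_{K,q}$ and $f_0,g_0\in\cP_0\big(f_1;(1+N^\nu)\eps^2,\eps\big)$, both with $\Gamma\succeq\Gamma_1$, such that
\[
\chi^2\big(f(\alpha,f_0),f(\beta,g_0)\big)\le(C\sigma)^{2r+2}.
\]
\end{theorem}
\begin{proof}
It suffices to treat $K=1$ and $q=r+mN$, since we can append independent standard normal coordinates and zero columns. Take $p$ as in \eqref{eq:three} and put $\tau=2\eps/p$. Lemma~\ref{lem:series} gives real power series $u=\sum_{j\ge1} u_jz^j$ and $v=\sum_{j\ge1} v_jz^j$ with
\begin{equation}\label{eq:uv}
e^v=1-p+pe^u,\qquad u_1=1,\quad v_1=p,\quad u_2,v_2\ge0,\qquad |u_j|,|v_j|\le C^j|\ell_j| .
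\end{equation}

\emph{Entries that enlarge the margin.} Lemma~\ref{lem:power} gives lists $x^*,y^*$ of length $m$ in $[-10m,10m]$ such that $S_1(x^*)=0$, $S_2(x^*)-S_2(y^*)=1$, and $S_j(x^*)=S_j(y^*)$ for the other $j\le m$. Put $\xi=\tau N^{-1/(m+1)}$, or $\xi=0$ if $N=0$, and let
\[
\pi_j=N\xi^j\{S_j(x^*)-S_j(y^*)\}.
\]
Then $\pi_2=N^\nu\tau^2$, and $\pi_j=0$ for the other $j\le m$. For $j>m$ we have $N\xi^j\le\tau^j$, so $|\pi_j|\le(C\tau)^j$.

\emph{Entries that absorb the cumulants.} For $w\in\{u,v\}$, set
\[
d^w_1=0,\qquad d^w_2=-\tau^2,\qquad d^w_j=\pi_j+w_j\tau^j/\ell_j\quad(3\le j\le r).
\]
The $\ell_j$ are nonzero by Lemma~\ref{lem:cumulants}, and $|d_j^w|\le(C\tau)^j$ by \eqref{eq:uv}. Lemma~\ref{lem:power} gives lists $x,y^u,y^v$ of length $r$ in $[-Cr\tau,Cr\tau]$ with $S_1(x)=0$ and $S_j(y^w)=S_j(x)+d^w_j$ for $j\le r$.

\emph{The components.} Let $f_1$ have $\mu=0$, $\Gamma=1$, and the skewness list consisting of $x$ and $N$ copies of $\xi x^*$. Let $f^w$ have
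\[
\mu=w_1\tau,\qquad \Gamma=1+2\ell_2(1+N^\nu)\tau^2+2w_2\tau^2,
\]
and the list consisting of $y^w$ and $N$ copies of $\xi y^*$. Take $f_0=f^u$ and $g_0=f^v$.

Each of the three lists sums to zero, so the means of $f_1,f_0,g_0$ are $0,\tau,p\tau$. The last two are at least $2\eps$. Both $f_0$ and $g_0$ have $\Gamma-1\ge(1+N^\nu)\eps^2$. All three laws satisfy
\begin{equation}\label{eq:size}
|\mu|\le C\sigma,\qquad 0\le\Gamma-1\le\Gamma-1+\sum_k\Delta_k^2\le C\sigma^2,
\end{equation}
so they lie in $\cC_{1,q}$ when $c$ is small.

\emph{The divergence.} Let $M_1$ and $M^w$ be the moment generating functions of $f_1$ and $f^w$. By \eqref{eq:cf}, the coefficient of $z^j$ in $\log(M^w/M_1)$ is $\ell_j(d_j^w-\pi_j)=w_j\tau^j$ for $3\le j\le r$. The choices of $\mu$ and $\Gamma$ make it $w_j\tau^j$ for $j=1,2$ as well. Thus, modulo $z^{r+1}$,
\[
M^v(z)\equiv M_1(z)e^{v(\tau z)}=M_1(z)\{1-p+pe^{u(\tau z)}\}\equiv(1-p)M_1(z)+pM^u(z).
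\]
By \eqref{eq:three}, the two mixtures have the same first $r$ moments.

Each component is the law of $Z+W$, where $W=\mu+\sum_k\Delta_k|Z_k|+\sqrt{\Gamma-1}\,Z_0$. By \eqref{eq:size}, $W$ is a $C\sigma$-Lipschitz function of a standard normal vector, and $|\E W|=|\mu|\le C\sigma$. Gaussian concentration gives $\E|W|^j\le(C\sigma\sqrt j)^j$. Mixing preserves this bound, so Lemma~\ref{lem:moments} completes the proof.
\end{proof}

\begin{theorem}\label{thm:lower}
Fix $\delta\in(0,1/2)$. The following bounds hold for every $K\ge1$.
\begin{enumerate}
\item There is $c=c(\delta)>0$ such that, for $q\ge2$ and $0<q^3\eps^2\le c$,
\[
n_{K,q}(\eps^2,\eps,\delta)\ge\Big(\frac{c}{q^3\eps^2}\Big)^{q+1}.
\]
In particular, $n_{K,K}(K^{-4},K^{-2},\delta)\ge(cK)^{K+1}$ for large $K$.
\item For each $\kappa\in(0,1/3)$ there is $\gamma=\gamma(\kappa,\delta)>0$ such that, for all large $q$,
\[
n_{K,q}(\gamma,q^{-1/2},\delta)\ge\exp(q^\kappa).
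\]
\end{enumerate}
\end{theorem}
\begin{proof}
Fix $\alpha,\beta$ with $\alpha-\beta>2\delta$, and combine Theorem~\ref{thm:example} with Lemma~\ref{lem:twopoint}. Statement 1 is the case $r=q$, $N=0$, $m=2$.

For Statement 2, choose $m$ with $\nu>3\kappa$. Take $N=\lfloor q/(2m)\rfloor$, $r=\lfloor N^{\nu/3}\rfloor$ and $\eps^2=\gamma N^{-\nu}$. The margin is at least $\gamma$, and $\sigma^2\le2\gamma$. Choose $\gamma$ so small that Theorem~\ref{thm:example} applies with $C\sigma\le1/e$. For large $q$ we have $\eps\ge q^{-1/2}$, since $\nu<1$, and the sample size is at least $\frac29e^{2r+2}\ge\exp(q^\kappa)$.
\end{proof}

The known component in Theorem~\ref{thm:example} depends on $\eps$. If higher accuracy is required, the exponent grows with $q$ for the standard normal component too.

\begin{theorem}\label{thm:normal}
Let $f_1=N_K(0,I)$. For each $q\ge1$ there are $\delta_q,c_q>0$ such that
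\[
n\big(f_1,\cP_0(f_1;\eps^2,\eps),\delta_q\big)\ge c_q\,\eps^{-2q-6}\qquad(0<\eps\le c_q).
\]
\end{theorem}
\begin{proof}
Again take $K=1$. Let $W$ have mean $1$, $\Gamma=2$ and skewness list $(1,\dots,q)$. Let $W_a$ have the law of $W$ mixed with an atom of weight $a$ at zero.

Consider the map from the mean, $\Gamma$ and the list to the first $q+2$ coefficients of the cumulant generating function. Its Jacobian at $W$ is block triangular. The only nontrivial block is $(j\ell_jk^{j-1})_{3\le j\le q+2,\,1\le k\le q}$, which is invertible by Lemma~\ref{lem:cumulants} and Vandermonde's determinant. By the inverse function theorem, for some $a\in(0,1/2)$ there is a skew normal $\tilde W$, with $q$ skewness entries and $\Gamma\ge1$, whose first $q+2$ moments are those of $W_a$.

Let $f_0$ and $g_0$ be the laws of $Z+2\eps W$ and $Z+2\eps\tilde W$. Both lie in $\cP_0(f_1;\eps^2,\eps)$ for small $\eps$. With $\beta=1/2$ and $\alpha=(1+a)/2$ we have $p=1-a$, so the two mixtures share $q+2$ moments. Apply Lemmas~\ref{lem:moments} and~\ref{lem:twopoint} with $\sigma=C_q\eps$ and $\delta_q=a/5$.
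\end{proof}

\subsection{An upper bound}

\citet{jain} compare characteristic functions as the frequency tends to infinity. We make the comparison at frequencies of polynomial size. Lemma~\ref{lem:rigid} handles the skewness entries that are too small to show their limiting behavior there.

\begin{theorem}\label{thm:upper}
Let $\gamma,\delta\in(0,1)$ and $L=q^4\gamma^{-2}\log^3\{3q/(\gamma\delta)\}$. If $f_1\in\cC_{K,q}$, $f_0,g_0\in\cP_0(f_1;\gamma,0)$, and $\alpha,\beta\in(0,1)$ satisfy $\alpha-\beta\ge\delta$, then
\begin{equation}\label{eq:stable}
\|f(\alpha,f_0)-f(\beta,g_0)\|_1\ge e^{-CL}.
\end{equation}
Consequently, $n_{K,q}(\gamma,\eps,\delta)\le K^2\log(2K)\,e^{CL}$ for every $\eps\ge0$.
\end{theorem}
\begin{proof}
Mark the parameters of $f_1,f_0,g_0$ by the subscripts $1,0,g$.

\emph{Reduction to one dimension.} We first find a unit vector at which the quadratic forms $\Gamma_0-\Gamma_1$ and $\Gamma_g-\Gamma_1$ both have modulus at least $\gamma/5$. This is trivial for $K=1$. Otherwise, take a great circle through a maximizer of each modulus. On it, each form equals $a_0+a_1\cos(2\omega-\omega_0)$ with $M=|a_0|+|a_1|\ge\gamma$. If the modulus falls below $M/5$, then $|a_1|>2M/5$. The exceptional angles therefore confine the cosine to an interval of length less than $1$, and so fill less than half the circle. Some angle is exceptional for neither form.

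Projection on this vector does not increase $L^1$ distances. We may thus assume $K=1$, with both margins at least $\gamma/5$. All skewness entries then lie in $[-1,1]$.

\emph{Characteristic functions.} In \eqref{eq:three} we have $1-p\ge\delta$ and $1-\beta\ge\delta$. It suffices to bound $\eta=\|(1-p)f_1+pf_0-g_0\|_1$ from below. Each component has $\E e^{zX}\le2^qe^{|z|+z^2}$ for real $z$. By the Cauchy--Schwarz inequality, the characteristic functions satisfy
\begin{equation}\label{eq:cs}
|(1-p)\psi_1(t)+p\psi_0(t)-\psi_g(t)|\le\eta^{1/2}e^{C(q+|t|^2)}\qquad(t\in\mathbb{C}).
\end{equation}
Take $B$ and $\theta$ from Lemma~\ref{lem:rigid}, and put
\[
D=\big\lceil A_1q\log\{3q/(\gamma\delta)\}\big\rceil,\qquad R=A_0\sqrt{qD}/\gamma,\qquad R'=BDR .
\]
The absolute constant $A_0$ is chosen large first, and then $A_1$. This ensures $(R')^{2q}\le e^D$, $e^{-D}<\delta$, $R^{-2}<\gamma/5$ and $qD\le(R')^2\le CL$.

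Suppose that $\eta\le\exp(-A_2(R')^2)$, where $A_2$ is a large absolute constant. Let $(\mu_*,\Gamma_*)$ belong to whichever of $f_1,g_0$ has the smaller $\Gamma$. Divide the expression in \eqref{eq:cs} by $e^{\ii\mu_*t-\Gamma_*t^2/2}$, and restrict $t$ to $|\arg t|\le\theta$, $R\le|t|\le R'$. By \eqref{eq:faddeeva} below, $h$ is bounded on the sector $|\arg t|\le\theta$ and on its negative. The term of the other one of $f_1,g_0$ therefore has modulus at most
\[
C^q\exp(2|t|-c\gamma|t|^2)\le\tfrac12e^{-D}B^{-2qD},
\]
by the choice of $A_0$. The divided right side of \eqref{eq:cs} obeys the same bound, by the choice of $A_2$. Hence the two remaining terms have a sum of modulus at most $\delta B^{-2qD}$.
\begin{itemize}
\item If $\Gamma_g<\Gamma_1$, these are the terms of $g_0$ and $f_0$. Lemma~\ref{lem:rigid} with $\zeta=p$ gives $|\log p|\le e^{-D}<\delta$. This contradicts $p\le1-\delta$.
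\item If $\Gamma_1<\Gamma_g$, they are the terms of $f_1$ and $f_0$. Divide by $1-p\ge\delta$ and apply Lemma~\ref{lem:rigid} with $\zeta=-p/(1-p)$. It gives $|\Gamma_0-\Gamma_1|\le R^{-2}<\gamma/5$, again a contradiction.
\end{itemize}
This proves \eqref{eq:stable}.

\emph{The estimator.} Let $\eta_0$ be the right side of \eqref{eq:stable}. Conditioning on the $Z_k$ and using $\Gamma\succeq I$ shows that the mixture density is $C\sqrt q$-Lipschitz, in $L^1$, as a function of the entries of $(\alpha,\mu,\Lambda,\Gamma)$. The family of mixtures therefore contains an $\eta_0/8$-net $\mathcal{N}$ with $\log|\mathcal{N}|\le CK(K+q)\log(CKq/\eta_0)$.

The minimum distance estimate over $\mathcal{N}$ has $L^1$ error at most $3\eta_0/8$ plus four times the largest deviation of the empirical measure on a class of at most $|\mathcal{N}|^2$ fixed sets \citep[Chapter 6]{dl}. By Hoeffding's inequality, $C\eta_0^{-2}\log(2|\mathcal{N}|)$ observations make the error less than $\eta_0$ with probability at least $2/3$. By \eqref{eq:stable}, the weight of the selected mixture is then within $\delta$ of $\alpha$.
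\end{proof}

\begin{comment}[The role of the margin]
Adding standard normal noise to a small multiple of $X$ puts any three CFUSN laws in $\cC_{K,K}$. So \eqref{eq:stable} implies that $\Gamma\ne\Gamma_1$ alone gives identifiability, as \citet{jain} speculated after their Theorem 3. Separation of the means cannot replace the margin. It is classical that the SN densities $f_\pm$ with common $\mu,\Gamma$ and skewness $\pm\Delta$ average to a normal density $g$. Thus $\alpha f_++(1-\alpha)f_-=(2\alpha-1)f_++2(1-\alpha)g$ for $\alpha>1/2$.
\end{comment}

\section{Auxiliary Results}\label{sec:aux}

The function $h$ is entire of order at most $2$, and $|h|\le1$ when $\im t\ge0$. It satisfies
\[
h'(t)=-th(t)+\ii b,\qquad h(t)+h(-t)=2e^{-t^2/2},\qquad h(-\bar t)=\overline{h(t)}.
\]
Since $h(t)=e^{-t^2/2}\operatorname{erfc}(-\ii t/\sqrt2)$, standard formulas \citep[\S7.7 and \S7.12]{nist} give
\begin{equation}\label{eq:faddeeva}
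h(t)=\ii b\,\E\frac1{t-Z}=\ii b\,\E\frac{t}{t^2-Z^2}\quad(\im t>0),
\qquad th(t)\to\ii b\quad(|t|\to\infty).
\end{equation}
The limit is uniform in $-\theta\le\arg t\le\pi+\theta$ for each $\theta<\pi/4$. The zeros of erfc are well studied, but we include a proof of the facts we need.

\begin{lemma}\label{lem:zeros}
\begin{enumerate}
\item The function $h$ has infinitely many zeros. They are simple, and they satisfy $\im t<0$ and $\re t^2>1$.
\item Each circle centered at $0$ carries at most one zero with $\re t>0$.
\item Some zero $t_*$ with $\re t_*>0$ is the only zero on its ray from $0$.
\end{enumerate}
\end{lemma}
\begin{proof}
\textbf{Statement 1.} At a zero, $h'=\ii b\ne0$. The definition of $h$ and \eqref{eq:faddeeva} give $\re h>0$ for $\im t\ge0$. So a zero has $\im t<0$ and $2|e^{-t^2/2}|=|h(-t)|\le1$, whence $\re t^2\ge2\log2$. If there were finitely many zeros, $h$ would be a polynomial times the exponential of a quadratic. This is incompatible with $th(t)\to\ii b$ in a half-plane.

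\textbf{Statement 2.} Let $F(s)=\log|e^{s^2/2}h(s)|$ on the open first quadrant. If $\bar s$ is a zero, then $F(s)=\log2$. Differentiation along a circle gives
\[
\frac{\partial F}{\partial\arg s}=-b\re\frac{s}{h(s)}=-\im\frac1{\E(s^2-Z^2)^{-1}}<0,
\]
because $\im s^2>0$.

\textbf{Statement 3.} By Statement 1 and \eqref{eq:faddeeva}, each ray carries finitely many zeros. Hence there are rays in the right half-plane whose first zero $t_*$ is arbitrarily large. Cauchy's estimate and \eqref{eq:faddeeva} give $sh'(s)/h(s)\to-1$ in the first quadrant. For large $t_*$ and $s=x\bar t_*$ with $x\ge1$, it follows that
\[
\frac{\partial F}{\partial\log x}=\re s^2+\re\frac{sh'(s)}{h(s)}\ge2\log2-1-o(1)>0 .
\]
So $F$ does not take the value $\log 2$ again on this ray.
\end{proof}

\begin{lemma}\label{lem:cumulants}
Every $\ell_j$ is nonzero. There is $c_0>0$ such that $J=\{j\ge1:|\ell_j|<c_0^j\}$ contains none of $1,2,3$ and no two consecutive integers.
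\end{lemma}
\begin{proof}
The even moments of $|Z|$ are integers, and the odd moments are integer multiples of $b$. Thus $\ell_j$ is a polynomial in $b$ with rational coefficients and leading term $(-1)^{j-1}b^j/j$. It is nonzero because $b$ is transcendental.

By Lemma~\ref{lem:zeros}, the zeros of $h(-\ii z)$ nearest to $0$ are one pair of simple zeros $\rho e^{\pm\ii\omega}$, with $\sin\omega\ne0$. Removing their two logarithmic singularities gives, for some $\rho_1>\rho$,
\[
\ell_j=-2j^{-1}\rho^{-j}\cos j\omega+O(\rho_1^{-j}).
\]
Also $|\cos j\omega|+|\cos(j+1)\omega|\ge|\sin\omega|$. For any $c_0<1/\rho$, therefore, $J$ contains no two large consecutive integers. Decreasing $c_0$ removes the finitely many remaining indices.
\end{proof}

\begin{lemma}\label{lem:series}
For each $p\in(0,1)$ there are real power series $u,v$ satisfying \eqref{eq:uv}, with $C$ depending on $p$.
\end{lemma}
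\begin{proof}
By Lemma~\ref{lem:cumulants}, the last condition in \eqref{eq:uv} holds if $u,v$ converge near $0$ and $u_j=v_j=0$ for $j\in J$. We will use $u_{j-1}$ to cancel $v_j$. Write
\[
\log(1-p+pe^x)=px+\tfrac12p(1-p)x^2\{1+xH(x)\},
\]
where $H$ is analytic near $0$. If $u=z(1+y(z))$ and $v=\log(1-p+pe^u)$, then
\begin{equation}\label{eq:v}
v=pu+\tfrac12p(1-p)z^2\{1+2y+\Psi(y)\},\qquad \Psi(y)=y^2+z(1+y)^3H(z(1+y)).
\end{equation}
Let $\Pi$ keep the terms $z^{j-2}$, $j\in J$, of a power series and delete all others. Work in the Banach algebra of real series with norm $\sum_k|y_k|\rho^k$, where $\Pi$ has norm at most $1$. On the ball of radius $1/2$, the map $y\mapsto-\frac12\Pi\Psi(y)$ is bounded by $1/8+O(\rho)$ and has Lipschitz constant at most $1/2+O(\rho)$. For small $\rho$ it has a fixed point $y$.

The exponents in $u$ belong to $\{1\}\cup(J-1)$, which is disjoint from $J\cup\{2\}$. By \eqref{eq:v} and the fixed point equation, $v_j=0$ for $j\in J$. Finally, $u_1=1$, $u_2=0$, $v_1=p$ and $v_2=p(1-p)/2$.
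\end{proof}

Adding a small constant to a Chebyshev polynomial gives real lists with many equal power sums. \citet{dks} used this device for a lower bound on sums of Bernoulli variables. We need to prescribe the change in every power sum.

\begin{lemma}\label{lem:power}
Let $\rho>0$ and $s=10r\rho$. Let $x$ be $s$ times the list of zeros of the Chebyshev polynomial $T_r$, so that $S_1(x)=0$. If the real numbers $d_1,\dots,d_r$ satisfy $|d_j|\le\rho^j$, there is a list $y$ of length $r$ in $[-s,s]$ with $S_j(y)=S_j(x)+d_j$ for $j\le r$.
\end{lemma}
\begin{proof}
Rescale so that $s=1$. Write $\exp(-\sum_{j\le r}d_jz^{-j}/j)=\sum_{k\ge0}a_kz^{-k}$. Comparison with $(1-\rho/z)^{-1}$ gives $|a_k|\le\rho^k$. Let $Q$ be the polynomial part of $T_r(z)\sum_ka_kz^{-k}$. Expanding $\log(z^{-r}Q(z))$ at infinity shows that the roots of $Q$ have the required power sums.

It remains to locate the roots. We have $Q=\sum_{k\le r}a_kU^kT_r$, where $(UP)(z)=(P(z)-P(0))/z$. On polynomials of degree at most $r$, with the supremum norm on $[-1,1]$, the operator $U$ has norm at most $4r$. This is immediate for $|z|\ge1/2$, and follows from Bernstein's derivative inequality for $|z|\le1/2$. Hence
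\[
|Q-T_r|\le\sum_{k\ge1}(4r\rho)^k=2/3\qquad\text{on }[-1,1].
\]
So $Q$ alternates in sign at the $r+1$ extremal points of $T_r$, and has $r$ roots in $(-1,1)$.
\end{proof}

The expansion behind the next lemma is classical and is also used by \citet{jain}. We need a remainder that is uniform in the order.

\begin{lemma}\label{lem:asym}
There are numbers $c_k\ge1/k$ such that, for every integer $D\ge1$ and real $t$ with $t^2\ge CD$,
\[
\Big|\log|h(t)|^2-\log(b^2/t^2)-\sum_{k=1}^Dc_kt^{-2k}\Big|\le(CD/t^2)^{D+1}.
\]
\end{lemma}
\begin{proof}
A change of variables gives $|h(t)|^2=e^{-t^2}+b^2t^{-2}I(t)^2$, where
\[
I(t)=\int_0^{t^2/2}e^{-w}(1-2w/t^2)^{-1/2}\,dw .
\]
Let $Y(x)=\sum_{k\ge0}(2k-1)!!\,x^k$ be a formal series and $Y_D$ its truncation at degree $D$. Replacing $(1-2w/t^2)^{-1/2}$ by its Taylor polynomial of degree $D$ and integrating over $(0,\infty)$ gives $Y_D(t^{-2})$. The Taylor remainder for $w\le t^2/4$, and the polynomial for $w>t^2/4$, are at most $2(4w/t^2)^{D+1}$. The part of $I$ over $w>t^2/4$ is at most $t^2e^{-t^2/4}$. Therefore
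\[
|I(t)-Y_D(t^{-2})|+t^2e^{-t^2}\le(CD/t^2)^{D+1}.
\]
On $|x|\le1/(6D)$ we have $|Y_D(x)-1|\le1/2$. Cauchy's estimate for $\log Y_D$ now gives the inequality, with $\sum_kc_kx^k=2\log Y(x)$.

Put $V=1+2xY'/Y=1+\sum_kkc_kx^k$. The identity $Y=1+xY+2x^2Y'$ reads $1/Y=1-xV$. Logarithmic differentiation gives $V=1+xV+xV^2+2x^2V'$. By induction, every $kc_k$ is a positive integer.
\end{proof}

\begin{lemma}\label{lem:rigid}
There are absolute constants $B\ge3$ and $\theta\in(0,\pi/4)$ with the following property. Let
\[
P(t)=\prod_{k=1}^qh(\Delta_kt),\qquad Q(t)=\zeta e^{\ii\mu t-dt^2/2}\prod_{k=1}^qh(\tilde\Delta_kt),
\]
where $\Delta_k,\tilde\Delta_k\in[-1,1]$ and $\zeta,\mu,d\in\R$. Let $R\ge1$, let $D$ be a positive integer, and assume that $R'=BDR$ satisfies $(R')^{2q}\le e^D$. If
\[
|P(t)-Q(t)|\le B^{-2qD}\qquad\text{for }|\arg t|\le\theta,\quad R\le|t|\le R',
\]
then $\zeta\ne0$, $\big|\log|\zeta|\big|\le e^{-D}$ and $|d|\le R^{-2}$.
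\end{lemma}
\begin{proof}
In this proof $c,C$ do not depend on $B$, which is taken large. We write $\cE$ for any quantity of modulus at most $(C/B)^D$. Note that $q\le D$ and $(R')^2\le e^D$.

\emph{Step 1: entries of intermediate size cancel.} Take $t_*$ from Lemma~\ref{lem:zeros}, and fix $\theta\in(|\arg t_*|,\pi/4)$. By \eqref{eq:faddeeva} there are finitely many zeros with $|\arg t|\le\theta$. Choose a thin closed sector $\cS$ around the ray of $t_*$, with directions in $(-\theta,0)$, that contains no other zero. Lemma~\ref{lem:zeros} and \eqref{eq:faddeeva} give
\begin{equation}\label{eq:hlow}
|h(t)|\ge\frac{c\min(1,|t-t_*|)}{1+|t|}\quad(t\in\cS),\qquad |h(t)|\ge\frac{c}{1+|t|}\quad(\im t\ge0).
\end{equation}
For real $t\in[R,R']$ it follows that $|P(t)|\ge(c/R')^q$, and so
\begin{equation}\label{eq:ratio}
|Q(t)/P(t)-1|\le B^{-D}.
\end{equation}
In particular, $\zeta\ne0$.

The zeros of $P$ and $Q$ in $\cS$ are the points $t_*/\Delta$, for the positive entries $\Delta$ of the respective lists. Surround each by an open disc of radius $\rho=B^{-D}$. Let $U$ be a connected component of the union of the discs that meets $2R\le|t|\le R'/2$. Its diameter is at most $4q\rho$, so its closure lies in $\cS\cap\{R\le|t|\le R'\}$.

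On $\partial U$, every positive entry satisfies $|\Delta t-t_*|\ge\rho/(2R')$. For $\Delta\ge1/(2R')$ this follows from $|t-t_*/\Delta|\ge\rho$, and for smaller $\Delta$ from $|t_*|>1$. By \eqref{eq:hlow},
\[
|P|\ge\{c\rho/(R')^2\}^q>B^{-2qD}\qquad\text{on }\partial U .
\]
By Rouch\'e's theorem, $P$ and $Q$ have equally many zeros in $U$. Pair the corresponding entries of the two lists. Paired entries differ by at most $4q\rho$. The conjugate sector pairs negative entries in the same way. Every unpaired entry is either \emph{large}, with $|\Delta|>1/(2R)$, or \emph{small}, with $|\Delta|<2|t_*|/R'$.

\emph{Step 2: expansion of the unpaired entries.} Put $T=\sqrt{BD}\,R$ and let $t\in[T,2T]\subset[R,R']$. On the real line $|h'|\le1$. By \eqref{eq:hlow}, the paired entries therefore contribute at most $Cq^2(R')^2\rho=\cE$ to $\log|Q/P|^2$. Then \eqref{eq:ratio} gives
\[
\log\zeta^2-dt^2+\sum_{\text{unpaired}}\pm\log|h(\Delta t)|^2=\cE ,
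\]
where entries of $Q$ have sign $+$ and entries of $P$ have sign $-$.

Large entries have $(\Delta t)^2\ge BD/4$, and we expand their terms by Lemma~\ref{lem:asym}. Small entries have $(\Delta t)^2\le C/B$, and for them we use the Taylor series of the even function $\log\{h(t)h(-t)\}=-2\ell_2t^2+\cdots$ through degree $2D$. The total error is $\cE$. With $x=t^2/T^2$, and $y=(\Delta T)^{-2}$ for each large entry, we obtain
\begin{equation}\label{eq:laurent}
-k_0\log x+\sum_{k=-D}^Da_kx^k=\cE\qquad(1\le x\le4).
\end{equation}
Here $k_0=\sum_{\text{large}}\pm1$ and, for $1\le k\le D$,
\[
a_0=\log\zeta^2+\sum_{\text{large}}\pm\log(b^2y),\qquad
a_{-k}=c_k\sum_{\text{large}}\pm y^k,\qquad
a_1=-T^2\Big(d+2\ell_2\sum_{\text{small}}\pm\Delta^2\Big).
\]

Multiply \eqref{eq:laurent} by $x^D$, and take the finite difference of order $2D+1$ at $x=1$ with step $3/(2D+1)$. This annihilates the polynomial part. The derivative of $x^D\log x$ of that order is $(-1)^D(D!)^2x^{-D-1}$, so the difference of $x^D\log x$ has modulus at least $c^D$. Hence $k_0=\cE$, and the integer $k_0$ is zero. The coefficients of a polynomial of degree $2D$ are at most $C^D$ times its maximum modulus on $[1,4]$, by Lagrange interpolation at equally spaced points. So every $a_k$ is $\cE$. In particular,
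\[
|d|\le|a_1|/T^2+Cq/(R')^2\le R^{-2}.
\]

\emph{Step 3: the constant.} Since $k_0=0$, the large entries of $P$ and $Q$ give lists $y$ and $\tilde y$ of the same length $l\le q$, with values in $[T^{-2},4/(BD)]$. As $c_k\ge1/k$, their power sums of orders $1,\dots,l$ differ by at most some $\epsilon_0=\cE$. All their power sums and elementary symmetric functions $e_k$ are at most $1$. Newton's identities
\[
ke_k=\sum_{j=1}^k(-1)^{j-1}e_{k-j}S_j
\]
then give $|e_k(y)-e_k(\tilde y)|\le k\epsilon_0$ by induction. The products $e_l(y)$ and $e_l(\tilde y)$ are at least $T^{-2q}\ge e^{-D}$, so their logarithms differ by $\cE$. The formula for $a_0$ now gives $\log\zeta^2=\cE$, which is at most $e^{-D}$ in modulus for large $B$.
\end{proof}

\section{Conclusions}

The identifiability theorems of \citet{jain} differ in how far they can be made quantitative. For bounded, well-conditioned components at fixed margin and accuracy, the MSN theorem strengthens to a sample size of $O(K^2\log K)$. The CFUSN theorem admits no polynomial bound, and at a small fixed margin its worst-case sample size is $\exp(K^{\Theta(1)})$.

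We have not determined the power of $K$ in this exponent. Our bounds give any power below $1/3$ from below, and $4$, up to logarithms, from above. The upper bound also does not match the lower bounds in its dependence on a shrinking margin. Finally, the examples have parallel skewness columns, and we claim no such lower bound when the smallest singular value of the skewness matrix is bounded away from zero.

\begin{thebibliography}{99}\small

\bibitem[Anderson et~al.(2014)]{abgrv}
J.~Anderson, M.~Belkin, N.~Goyal, L.~Rademacher, and J.~Voss. The more, the merrier: the blessing of dimensionality for learning large Gaussian mixtures. In \emph{COLT}, 2014. arXiv:1311.2891.

\bibitem[Arellano-Valle and Genton(2005)]{ag}
R.~B. Arellano-Valle and M.~G. Genton. On fundamental skew distributions. \emph{J Multivar Anal}, 96:93--116, 2005.

\bibitem[Azzalini(1985)]{az85}
A.~Azzalini. A class of distributions which includes the normal ones. \emph{Scand J Stat}, 12:171--178, 1985.

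\bibitem[Azzalini and Dalla~Valle(1996)]{az96}
A.~Azzalini and A.~Dalla~Valle. The multivariate skew-normal distribution. \emph{Biometrika}, 83:715--726, 1996.

\bibitem[Devroye and Lugosi(2001)]{dl}
L.~Devroye and G.~Lugosi. \emph{Combinatorial methods in density estimation}. Springer, 2001.

\bibitem[Diakonikolas et~al.(2016)]{dks}
I.~Diakonikolas, D.~M. Kane, and A.~Stewart. Properly learning Poisson binomial distributions in almost polynomial time. In \emph{COLT}, 2016.

\bibitem[Do et~al.(2023)]{do}
D.~Do, H.~Nguyen, K.~Nguyen, and N.~Ho. Minimax optimal rate for parameter estimation in multivariate deviated models. arXiv:2301.11808, 2023.

\bibitem[Gadat et~al.(2020)]{gadat}
S.~Gadat, J.~Kahn, C.~Marteau, and C.~Maugis-Rabusseau. Parameter recovery in two-component contamination mixtures: the $L^2$ strategy. \emph{Ann Inst H Poincar\'e Probab Statist}, 56, 2020.

\bibitem[Ghosal and Roy(2011)]{gr}
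S.~Ghosal and A.~Roy. Identifiability of the proportion of null hypotheses in skew-mixture models for the p-value distribution. \emph{Electron J Statist}, 5:329--341, 2011.

\bibitem[Hardt and Price(2015)]{hp}
M.~Hardt and E.~Price. Tight bounds for learning a mixture of two Gaussians. In \emph{STOC}, 2015.

\bibitem[Ho and Nguyen(2016)]{hn}
N.~Ho and X.~Nguyen. Singularity structures and impacts on parameter estimation in finite mixtures of distributions. arXiv:1609.02655, 2016.

\bibitem[Jain et~al.(2018)]{jain}
S.~Jain, M.~Levine, P.~Radivojac, and M.~W. Trosset. Identifiability of two-component skew normal mixtures with one known component. arXiv:1801.00038, 2018.

\bibitem[Kalai et~al.(2010)]{kmv}
A.~T. Kalai, A.~Moitra, and G.~Valiant. Efficiently learning mixtures of two Gaussians. In \emph{STOC}, 2010.

\bibitem[Moitra and Valiant(2010)]{mv}
A.~Moitra and G.~Valiant. Settling the polynomial learnability of mixtures of Gaussians. In \emph{FOCS}, 2010.

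\bibitem[Oh and McLachlan(2026)]{om}
S.~Oh and G.~J. McLachlan. Differential gene expression analysis via two-component mixture models with a semiparametric skew-normal scale mixture alternative. arXiv:2603.01381, 2026.

\bibitem[Olver et~al.(2010)]{nist}
F.~W.~J. Olver, D.~W. Lozier, R.~F. Boisvert, and C.~W. Clark, editors. \emph{NIST handbook of mathematical functions}. Cambridge University Press, 2010.

\bibitem[Wu and Yang(2020)]{wy}
Y.~Wu and P.~Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann Stat}, 48:1981--2007, 2020.

\end{thebibliography}
\end{document}
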